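# Complex Quadratic Optimization with Bounded Factor Width: How Far the Ratio π/4 Can Be Improved

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Huang showed that semidefinite programming (SDP) maximizes a positive semidefinite Hermitian form over unit-modulus vectors within a ratio of $\pi/4$. They obtained $0.9349$ when the matrix is also real with non-positive off-diagonal entries. Such matrices have factor width at most two. We determine what is left of this improvement at factor width $k$, with any number of variables. As $k\to\infty$, the worst-case ratio of the basic SDP relaxation is
$$\frac\pi4+\Big(\frac32+o(1)\Big)\frac{\log\log k}{k},$$
and their rounding attains it. The same expression gives the best constant, for matrices of order $k$, in the matrix inequality behind their analysis. For variables restricted to the $m$-th roots of unity, the gain over the limiting ratio has order $(\log\log k+m^{-1}\log k)/k$, uniformly in $m$. In particular, it has order $(\log k)/k$ in the real case. Under the Unique Games Conjecture, and for large fixed $k$, it is NP-hard to improve the unit-modulus gain by more than a factor $8/3+o(1)$.

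**Keywords:** Hermitian quadratic forms, factor width, integrality gap, randomized rounding, complex SDP relaxation.

**MSC subject classification:** 90C20, 90C22, 68Q17.

## 1 Introduction

Since the max-cut algorithm of Goemans and Williamson [8], rounding a normal vector has been the standard way to turn the solution of an SDP relaxation into a feasible point. Nesterov [16] proved that it achieves the ratio $2/\pi$ for every positive semidefinite form in $\pm1$ variables. Zhang and Huang [20] studied variables that are $m$-th roots of unity or, in the limit, arbitrary points of the unit circle. In the latter case, rounding a correlation matrix $Z$ produces a second-moment matrix $F(Z)$, and the inequality
$$F(Z)\succeq \frac\pi4 Z \tag{1}$$
gives the ratio $\pi/4$; see also [1, 18]. Briët, Regev and Saket [4] showed that any larger constant is NP-hard to achieve. Zhang and Huang nevertheless reached $0.9349$ for real positive semidefinite objectives with non-positive off-diagonal entries.

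One parameter connects these two ratios. A matrix $Q$ has *factor width* at most $k$ if $z^{\rm H}Qz$ is a sum of squared moduli of linear forms, each involving at most $k$ variables. The sign-restricted matrices have factor width at most two [2], and $0.9349$ is the best constant in (1) for matrices of order two. We ask how far $\pi/4$ can be improved for matrices $Z$ of order $k$, and for objectives $Q$ of factor width $k$.

The closest earlier results depend on the rank of $Z$. Briët, de Oliveira Filho and Vallentin [3] found the best constant $2/\pi+\Theta(1/k)$ in the real analogue of (1) at rank $k$. Hildebrand [10] obtained $\pi/4+\pi/(16k)+O(k^{-2})$ in the complex case. These bounds apply to order $k$, and hence to factor width $k$. In the other direction, Frostig and Wang [7] gave real instances in $k$ variables with ratio $2/\pi+\tilde O(k^{-1/3})$. A related question, the gain for max-cut on graphs of bounded degree, was recently settled up to logarithmic factors in [5].

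We show that the rank bounds are not sharp for order $k$, and we find the second term together with its constant. The best constant in (1) and the worst-case SDP ratio are both
$$\frac\pi4+\frac{3\log\log k}{2k}+O\Big(\frac{\log\log\log k}{k}\Big)\qquad(k\to\infty).$$
So no rounding procedure, measured against this relaxation, can improve even the coefficient $3/2$. For the $m$-th roots of unity the gain has order $(\log\log k+m^{-1}\log k)/k$. The discrete model therefore passes from real to continuous behavior at $m\approx\log k/\log\log k$. Finally, under the Unique Games Conjecture, it is NP-hard to replace the coefficient $3/2$ by any number above $4$ once $k$ is large.

In Section 2 we determine the best constant in (1). In Section 3 we turn the nearly extremal matrices into quadratic programs. Subsection 3.1 treats the discrete models, and Subsection 3.2 treats the continuous model and its hardness.

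**Notation.** Logarithms are natural. Throughout, $k$ is sufficiently large, $L=\log k$ and $\Lambda=L^3/k$. The constants $c,C>0$ and those in $O(\cdot)$ are absolute. We write $S_m$ for the set of $m$-th roots of unity and $S_\infty$ for the unit circle. If $m=2$, all scalars, matrices and normal variables are real, and $\mathbf K=\mathbf R$. Otherwise $\mathbf K=\mathbf C$ and normal vectors are circularly symmetric. A standard normal variable has $\mathsf E|\xi|^2=1$. A correlation matrix is positive semidefinite with unit diagonal, and scalar functions act on it entrywise. Inner products are linear in the first argument. The symbol $\|\cdot\|$ denotes the Euclidean, Frobenius or $L^2$ norm. For a vector $w$ we put $w^{(r,s)}=w^{\otimes r}\otimes\bar w^{\otimes s}$.

## 2 Phases of Correlated Normal Variables

Let $\sigma_m(\xi)$ be the point of $S_m$ nearest to $\xi$. For a pair of jointly normal standard variables with $\mathsf E\,\xi\overline{\xi'}=z$, put $F_m(z)=\mathsf E\,\sigma_m(\xi)\overline{\sigma_m(\xi')}$. These functions are evaluated in [20]. We need only $F_2=\frac2\pi\arcsin$ and the series [9, 20]
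$$F(z):=F_\infty(z)=\sum_{p\ge0}c_p\,z|z|^{2p},\qquad c_p=\frac{\pi}{4(p+1)16^p}\binom{2p}{p}^2 .$$
Here $\sum_pc_p=1$, and Wallis' inequalities give
$$\frac1{4(p+1)^2}\le c_p\le\frac1{4p(p+1)}\qquad(p\ge1). \tag{2}$$

Let $\gamma_m=(\mathsf E\,\sigma_m(\xi)\bar\xi)^2$. Thus $\gamma_2=2/\pi$, $\gamma_\infty=\pi/4$, and $\gamma_m=(m\sin(\pi/m))^2/(4\pi)$ otherwise, which is the ratio in [18]. All these numbers exceed $1/2$. Define $\rho_m(k)$ to be the largest $\rho$ such that $F_m(Z)\succeq\rho Z$ for every correlation matrix $Z$ of order $k$.

A *configuration* consists of at most $k$ scalars $a_j$ and unit vectors $v_j$ such that $v_0=\sum_ja_jv_j$ is a unit vector. Let $\xi_0,\xi_1,\dots$ be jointly normal with covariances $\langle v_j,v_l\rangle$. Since $\mathsf E\,\sigma_m(\xi_j)\bar\xi_0=\sqrt{\gamma_m}\langle v_j,v_0\rangle$, the *gain* of the configuration satisfies
$$G_m:=\sum_{j,l}a_j\bar a_lF_m(\langle v_j,v_l\rangle)-\gamma_m=\mathsf E\Big|\sum_ja_j\sigma_m(\xi_j)-\sqrt{\gamma_m}\,\xi_0\Big|^2. \tag{3}$$
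By homogeneity, $\rho_m(k)-\gamma_m$ is the infimum of $G_m$ over all configurations.

We first bound $G_\infty$ from below. Fix a configuration and put
$$T_p=\sum_ja_jv_j^{(p+1,p)},\quad t_j=\langle v_j,v_0\rangle,\quad w_j=v_j-t_jv_0,\quad \tau_p=\sum_ja_jt_j\|w_j\|^{2p}.$$
Then $G_\infty=\sum_{p\ge1}c_p\|T_p\|^2$ and $\tau_0=1$. The first lemma says that a small gain keeps $\tau_p$ near $1$ for almost $L^2$ values of $p$.

**Lemma 2.1** *If $G_\infty\le L/k$, then $|\tau_p-1|\le1/L$ for $1\le p\le P:=L^2/(250\log L)$.*

**Proof.** By (2), $\|T_r\|\le 2(r+1)\sqrt{L/k}\le L^3/(2\sqrt k)$ for $1\le r\le P$. Consider the polynomial
$$\psi(z)=\sum_ja_jt_j\big(1+(z-1)|t_j|^2\big)^p,$$
for which $\psi(0)=\tau_p$.

The matrix $M=\sum_ja_jt_j(v_jv_j^{\rm H})^{\otimes p}$ has rank at most $k$. It is obtained by contracting one index of $T_p$ with $v_0$, so its trace norm is at most $\sqrt k\,\|T_p\|$. For $|z|=1$, the number $\psi(z)$ is the trace of $M$ times the unitary matrix $(I+(z-1)v_0v_0^{\rm H})^{\otimes p}$. Hence $|\psi-1|\le L^3$ on the unit circle.

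Also $|\sum_ja_jt_j|t_j|^{2r}|\le\|T_r\|$. Expanding in powers of $z-1$ therefore gives
$$|\psi(z)-1|\le L^3k^{-1/2}\exp(p|z-1|).$$
This is at most $L^3k^{-1/4}$ on an arc that occupies a fraction $\min\{1,L/(4\pi p)\}$ of the circle. Since $\log|\psi-1|$ is subharmonic,
$$\log|\tau_p-1|\le3\log L-\min\Big\{\frac L4,\frac{L^2}{16\pi p}\Big\}\le-\log L.\qquad\square$$

Next, let
$$E_{rs}(p)=\Big\|\sum_ja_jt_j^r\bar t_j^{\,s}\,w_j^{(p+1-r,\,p-s)}\Big\|^2 .$$
Substituting $\langle v_j,v_l\rangle=t_j\bar t_l+\langle w_j,w_l\rangle$ shows that $\|T_p\|^2=\sum_{r,s}\binom{p+1}r\binom psE_{rs}(p)$. Define
$$U_p=E_{10}(p)+\frac{3E_{00}(p)}{p+1},\qquad W_p=2E_{10}(p)+2E_{01}(p)+pE_{20}(p)+pE_{11}(p).$$
Comparing coefficients gives
$$U_p+W_p\le\frac{3\|T_p\|^2}{p+1}\qquad(p\ge2). \tag{4}$$

The usual comparison of trace and rank, as in the Welch bound [19], gives $E_{10}(p)\ge|\tau_p|^2/k$. That estimate loses a factor of three. We recover the factor by using complex conjugation.

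**Lemma 2.2** *Let $q\ge3$, and let $\nu$ take the values $2q,2q+1,2q+2$ with probabilities $\frac14,\frac12,\frac14$. If $|\tau_p-1|\le\eta\le1$ for $2q\le p\le2q+3$, then*
$$\mathsf E\,[U_\nu+W_{\nu+1}]\ge\frac{9(1-\eta)^2}{k}.$$

**Proof.** By the Schur product theorem there are real vectors $\phi_j$ with
$$\langle\phi_j,\phi_l\rangle=\tfrac12\big(|\langle w_j,w_l\rangle|^{2q}+|\langle w_j,w_l\rangle|^{2q+2}\big).$$
They satisfy $\langle\phi_j,\phi_l\rangle^2=\mathsf E|\langle w_j,w_l\rangle|^{2\nu}$. Form the column vectors
$$y_j=\big(\phi_j,\ \sqrt{2q}\,t_j\,\bar w_j\otimes\phi_j,\ \sqrt{2q}\,\bar t_j\,w_j\otimes\phi_j\big)$$
and the matrices
$$A_0=\sum_ja_jt_j\,y_j\phi_j^{\rm T},\qquad A_1=\frac1{\sqrt{2q}}\sum_ja_j\,y_j(w_j\otimes\phi_j)^{\rm T}.$$
Computing block by block,
$$\begin{aligned}\|A_0\|^2&=\mathsf E\,[E_{10}(\nu)+2qE_{20}(\nu+1)+2qE_{11}(\nu+1)],\\ \|A_1\|^2&=\mathsf E\,[E_{00}(\nu)/(2q)+E_{10}(\nu+1)+E_{01}(\nu+1)].\end{aligned}$$
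Since $2q\le\nu+1\le3q$, we get $\|A_0\|^2+2\|A_1\|^2\le\mathsf E[U_\nu+W_{\nu+1}]$.

Let $\Pi$ be the orthogonal projection onto the span of the $y_j$. Let $P_0,P_1,P_2$ extract the three blocks, and put $d_i=\|P_i\Pi\|^2$. Then $d_0+d_1+d_2=\operatorname{rank}\Pi\le k$. The conjugate-linear isometry $(x_0,x_1,x_2)\mapsto(\bar x_0,\bar x_2,\bar x_1)$ fixes every $y_j$. It therefore maps an orthonormal basis of their span to another such basis, and so $d_1=d_2$.

We have
$$\operatorname{tr}P_0A_0=\tfrac12(\tau_{2q}+\tau_{2q+2}),\qquad\operatorname{tr}P_1A_1=\tfrac12(\tau_{2q+1}+\tau_{2q+3}).$$
As $A_i=\Pi A_i$, two applications of the Cauchy–Schwarz inequality give
$$3(1-\eta)\le\sqrt{d_0}\|A_0\|+2\sqrt{d_1}\|A_1\|\le\sqrt k\,\big(\|A_0\|^2+2\|A_1\|^2\big)^{1/2}.\qquad\square$$

Suppose that $G_\infty\le L/k$. Apply Lemma 2.2 with $\eta=1/L$, divide by $2q+4$, and sum over $3\le q\le(P-3)/2$. Each $U_p$ and each $W_p$ receives total probability at most $1/2$, and only from indices $q$ with $2q+4\ge p+1$. By (4) and (2),
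$$\frac{9(1-1/L)^2}{k}\sum_q\frac1{2q+4}\le\frac32\sum_{p\ge2}\frac{\|T_p\|^2}{(p+1)^2}\le6G_\infty .$$
The sum on the left is $\frac12\log P-O(1)=\log L-O(\log\log L)$. Hence
$$G_\infty\ge\frac{3\log L-O(\log\log L)}{2k}. \tag{5}$$
This also holds when $G_\infty>L/k$, so it holds for every configuration.

We now construct configurations that match (5). They use signed weights whose higher moments nearly vanish, a device that goes back to Méla [15]. We need total variation close to one, and we obtain it by polynomial extrapolation.

**Lemma 2.3** *Let $B\in\{2,3\}$, $0<h\le1/2$ and $N=\lceil L\rceil$. There are at most $k/B$ pairs $(\beta_b,t_b)$, with $\beta_b$ real and $h/(2N)\le t_b\le1/2$, such that*
$$\sum_b\beta_b=1,\qquad\Big|\sum_b\beta_bt_b^{2p}\Big|\le\frac3k\quad(p\ge1),\qquad\sum_b\beta_b^2\le\frac{(1+8h^2)^2}{k/B-N-1}.$$

**Proof.** Put $y_0=h$ and $y_i=i$ for $1\le i\le N$. The Lagrange weights $\ell_i=\prod_{j\ne i}y_j^2/(y_j^2-y_i^2)$ satisfy $\sum_i\ell_i=1$ and $\sum_i\ell_iy_i^{2p}=0$ for $1\le p\le N$. For $i\ge1$,
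$$|\ell_i|=\frac{h^2}{i^2-h^2}\cdot\frac{2(N!)^2}{(N-i)!\,(N+i)!}\le\frac{2h^2}{i^2-1/4}.$$
Thus $\sum_{i\ge1}|\ell_i|\le4h^2$, and $A:=\sum_{i\ge0}|\ell_i|\le1+8h^2\le3$.

Take $n_i=\lceil(k/B-N-1)|\ell_i|/A\rceil$ copies of the pair $(\ell_i/n_i,\ y_i/(2N))$. There are at most $k/B$ pairs, and $\sum_i\ell_i^2/n_i\le A^2/(k/B-N-1)$. The moments vanish for $1\le p\le N$. For $p>N$ they have modulus at most $3\cdot4^{-N}\le3/k$. $\square$

From now on $(\log L)^{-1/2}\le h\le1/2$, and $B=3$ is used only when $m=\infty$. Let $\omega=\exp(2\pi\mathbf i/B)$, and choose orthonormal vectors $v_0$ and $w_b$. The *block configuration* is
$$v_{bj}=\omega^jt_bv_0+\sqrt{1-t_b^2}\,w_b,\qquad a_{bj}=\frac{\omega^{-j}\beta_b}{Bt_b},\qquad0\le j<B. \tag{6}$$
It has at most $k$ vectors, and $\sum a_{bj}v_{bj}=v_0$.

For use in Section 3, we analyze it in every dimension $D$. Let $g$ and the $g_b$ be independent standard normal vectors in $\mathbf K^D$, and put $x^{bj}=\omega^jt_bg+\sqrt{1-t_b^2}\,g_b$. Call a function $f$ *equivariant* if $f(\zeta x)=\zeta f(x)$ for all $\zeta\in S_m$. For square-integrable equivariant $f$, define
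$$\mathcal B(f)=\mathsf E\Big|\sum_{b,j}a_{bj}f(x^{bj})\Big|^2,\qquad V_b(f)=\mathsf E\Big|\frac1{Bt_b}\sum_j\omega^{-j}f(x^{bj})\Big|^2 .$$

We use the orthogonal Hermite decomposition $f=\sum f_{r,s}$; see [11]. If standard normal vectors $x,x'$ have coordinatewise correlation $z$, then $\mathsf E[f_{r,s}(x)\mid x']=z^r\bar z^sf_{r,s}(x')$. The component $f_{1,0}$ is the linear part of $f$. In the real case only $s=0$ occurs. Equivariance forces $r-s\equiv1\pmod m$, which means $r-s=1$ when $m=\infty$.

**Lemma 2.4** *For equivariant $f$,*
$$\mathcal B(f)\le\|f_{1,0}\|^2+\frac9{k^2}\|f\|^2+\sum_b\beta_b^2V_b(f). \tag{7}$$
*Moreover, $\mathcal B(f)=\|f_{1,0}\|^2+\mathcal R(f)$, where $\mathcal R$ is a Hermitian form with $0\le\mathcal R(f)\le\Lambda\|f\|^2$.*

**Proof.** Given $g$, the conditional mean of $\sum a_{bj}f(x^{bj})$ is
$$\sum_{r-s\equiv1\ (\mathrm{mod}\ B)}\Big(\sum_b\beta_bt_b^{r+s-1}\Big)f_{r,s}(g).$$
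Every nonzero term has $r+s$ odd, and $f_{0,1}=0$. By Lemma 2.3, the coefficient of $f_{1,0}$ is $1$ and the others have modulus at most $3/k$. The blocks are conditionally independent, so the expected conditional variance is at most $\sum_b\beta_b^2V_b(f)$. This proves (7).

Distinct Hermite components are orthogonal for $\mathcal B$, and $\mathcal B(f_{1,0})=\|f_{1,0}\|^2$. Hence $\mathcal R(f)=\mathcal B(f-f_{1,0})$. Apply (7) to $f-f_{1,0}$ and use $V_b(\cdot)\le t_b^{-2}\|\cdot\|^2$. The resulting constant is $O(L^2\log L/k)\le\Lambda$. $\square$

Taking $D=1$ and $f=\sigma_m$, we see that the gain of (6) satisfies
$$G_m=\mathcal R(\sigma_m)\le\frac9{k^2}+\sum_b\beta_b^2V_b(\sigma_m). \tag{8}$$

Now let $m=\infty$, $B=3$ and $h=(\log L)^{-1/2}$. Within a block with $t_b=t$, the inner products are $1-t^2+t^2\omega^{j-l}$. Let $X_p$ and $Y_p$ be independent binomial variables with parameters $(p+1,t^2)$ and $(p,t^2)$. The series for $F$ gives
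$$V_b(\sigma_\infty)=t^{-2}\sum_{p\ge0}c_p\operatorname{Prob}\{X_p-Y_p\equiv1\ (\mathrm{mod}\ 3)\}.$$
The event requires $X_p\ge1$ or $Y_p\ge2$, so its probability is at most $\min\{1,(p+1)t^2+p^2t^4\}$. Splitting the sum at $p=t^{-2}$ and using (2),
$$V_b(\sigma_\infty)\le\tfrac12\log(1/t)+C\le\log L+O(\log\log L).$$
Lemma 2.3 gives $\sum_b\beta_b^2\le(3/k)(1+O(1/\log L))$. Therefore this configuration has
$$G_\infty\le\frac{3\log L+O(\log\log L)}{2k}. \tag{9}$$
Together, (5) and (9) establish the main result of this section.

**Theorem 2.5** *As $k\to\infty$, the largest $\rho$ such that $F(Z)\succeq\rho Z$ for all complex correlation matrices of order $k$ is*
$$\rho_\infty(k)=\frac\pi4+\frac{3\log\log k}{2k}+O\Big(\frac{\log\log\log k}{k}\Big).$$

## 3 Quadratic Programs of Bounded Factor Width

Consider the problem and its basic relaxation
$$\begin{array}{lll}(\mathrm P_m)&\max&z^{\rm H}Qz\\&\text{s.t.}&z_i\in S_m,\ i=1,\dots,n,\end{array}\qquad\qquad\begin{array}{lll}(\mathrm{SDP})&\max&\operatorname{tr}QZ\\&\text{s.t.}&Z_{ii}=1,\ i=1,\dots,n,\quad Z\succeq0.\end{array}$$
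Let $r_m(k)$ be the infimum of the ratio of optimal values $v(\mathrm P_m)/v(\mathrm{SDP})$, over all $n$ and all nonzero $Q$ of factor width at most $k$.

Rounding a normal vector with covariance $Z$ gives expected value $\operatorname{tr}QF_m(Z)$. Each term of $Q$ involves only a principal submatrix of order at most $k$. Hence this expectation is at least $\rho_m(k)\operatorname{tr}QZ$, and
$$r_m(k)\ge\rho_m(k). \tag{10}$$

For the converse we must bound every feasible point to accuracy $o(1/k)$. We use instances on Gaussian space, in the manner of [6, 14], together with a stability estimate. For $3\le m<\infty$, let $d(\xi)=1-m|\varphi|/\pi$, where $\varphi$ is the signed angle from $\sigma_m(\xi)$ to $\xi$. For $m\in\{2,\infty\}$, let $d(\xi)=1$.

**Lemma 3.1** *Let $\xi$ be an integrable random scalar, and let $f$ be a random point of $S_m$, or of the closed unit disc if $m=\infty$. Put $\Delta=\mathsf E\operatorname{Re}[(\sigma_m(\xi)-f)\bar\xi]$. Then $\Delta\ge0$, and for every $y>0$,*
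$$\|f-\sigma_m(\xi)\|^2\le4\operatorname{Prob}\{d(\xi)|\xi|\le y\}+2\Delta/y.$$

**Proof.** It suffices to show pointwise that
$$\operatorname{Re}[(\sigma_m(\xi)-f)\bar\xi]\ge\tfrac12d(\xi)|\xi|\,|\sigma_m(\xi)-f|^2 .$$
Rotate so that $\sigma_m(\xi)=1$. For $m\in\{2,\infty\}$, use $1-\operatorname{Re}f\ge\frac12|1-f|^2$. Otherwise we may assume $f=\exp(2\mathbf ix)$ with $\pi/m\le x\le\pi-\pi/m$. The left side is then $2|\xi|\sin x\sin(x-\varphi)$. Since $x-\varphi=d\,x+(1-d)(x\mp\pi/m)$, concavity of the sine on $[0,\pi]$ gives $\sin(x-\varphi)\ge d\sin x$. Finally, $|1-f|^2=4\sin^2x$. $\square$

**Proposition 3.2** *If $G_m$ is the gain of a block configuration (6), then $r_m(k)\le\gamma_m+G_m+O(\Lambda^{7/6})$. The error is $o(1/k)$, uniformly in $m$.*

**Proof.** Let $f:\mathbf K^D\to S_m$ be equivariant. Write $f_{1,0}=\alpha\xi$, where $\alpha\ge0$ and $\xi$ is a linear form of unit variance. Then $\alpha=\mathsf E\operatorname{Re}f\bar\xi=\sqrt{\gamma_m}-\Delta$, and $\mathcal B(f)=\alpha^2+\mathcal R(f)$.

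Suppose that $\mathcal B(f)\ge\gamma_m$. Then $\alpha^2\ge\gamma_m-\Lambda$, so $\Delta\le2\Lambda$. The variable $d(\xi)$ is either $1$ or uniform on $[0,1]$, and hence $\operatorname{Prob}\{d(\xi)|\xi|\le y\}\le2\sqrt y$. Lemma 3.1 with $y=\Lambda^{2/3}$ gives
$$\|f-\sigma_m\circ\xi\|^2\le12\Lambda^{1/3}.$$
Now $\mathcal R(\sigma_m\circ\xi)=G_m\le\Lambda$, and $\sqrt{\mathcal R}$ is a seminorm. Thus $\sqrt{\mathcal R(f)}\le\sqrt{G_m}+4\Lambda^{2/3}$, and
$$\mathcal B(f)\le\gamma_m+G_m+O(\Lambda^{7/6}). \tag{11}$$
This bound is trivial if $\mathcal B(f)<\gamma_m$.

To obtain a finite instance, take an $\varepsilon$-net $u_1,\dots,u_n$ of the unit sphere of $\mathbf K^D$. Put $\theta(x)=\sigma_m(x_1)$, and let $i(x)$ be the first index for which $\theta(x)u_{i(x)}$ is within $\varepsilon$ of $x/\|x\|$. The function $f_z(x)=\theta(x)z_{i(x)}$ is equivariant almost everywhere. Define $Q$ by $z^{\rm H}Qz=\mathcal B(f_z)$. This is an average of squared moduli of linear forms in at most $k$ variables. Grouping them by support shows that $Q$ has factor width at most $k$.

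The value $v(\mathrm P_m)$ obeys (11). On the other hand, the Gram matrix of the $u_i$ is feasible for (SDP), with value
$$\mathsf E\Big\|\sum_{b,j}a_{bj}\,\theta(x^{bj})\,u_{i(x^{bj})}\Big\|^2 .$$
As $\varepsilon\to0$ and $D\to\infty$, the mean square distance between $\theta(x)u_{i(x)}$ and $x/\sqrt D$ tends to zero. The value therefore tends to $\mathsf E\|g\|^2/D=1$. $\square$

### 3.1 Discrete Quadratic Optimization

The jumps of $\sigma_m$ produce an additional gain. We first find it in the real case.

**Lemma 3.3** *For large $k$, $\rho_2(k)\ge2/\pi+cL/k$.*

**Proof.** Write $\arcsin x=\sum_{\ell\text{ odd}}b_\ell x^\ell$, where $b_\ell\ge\ell^{-2}$. For a real configuration, put $\lambda_\ell=\|\sum_ja_jv_j^{\otimes\ell}\|^2$ and
$$H=\frac\pi2G_2=\sum_{\ell\ge3\text{ odd}}b_\ell\lambda_\ell .$$
We may assume $H\le L/k$. Write $v_j=\sin\theta_j\,v_0+\cos\theta_j\,u_j$ with unit vectors $u_j\perp v_0$, enlarging the space if necessary.

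For even $s$ and real $\mu_j$, comparing trace and rank gives $\|\sum_j\mu_ju_j^{\otimes s}\|^2\ge(\sum_j\mu_j)^2/k$. For odd $\ell$, keep the components of $\lambda_\ell$ that have an odd number of factors $v_0$. We obtain
$$k\lambda_\ell\ge\sum_{r\text{ odd}}\binom\ell r\Big(\sum_ja_j\sin^r\theta_j\cos^{\ell-r}\theta_j\Big)^2=\frac12\sum_{j,l}a_ja_l\big[\cos^\ell(\theta_j-\theta_l)-\cos^\ell(\theta_j+\theta_l)\big].$$
Multiply by $b_\ell$, sum over odd $\ell\ge3$, and use the Fourier series
$$\arcsin(\cos\theta)-\cos\theta=\Big(\frac4\pi-1\Big)\cos\theta+\frac4\pi\sum_{s\ge3\text{ odd}}\frac{\cos s\theta}{s^2}.$$
After dropping the nonnegative term with $s=1$, we have
$$kH\ge\frac4\pi\sum_{s\ge3\text{ odd}}\frac1{s^2}\Big(\sum_ja_j\sin s\theta_j\Big)^2. \tag{12}$$

For odd $s$, the function $\sin s\theta$ is, up to sign, the Chebyshev polynomial of degree $s$ in $\sin\theta$. Its linear coefficient is $s$, and its coefficients have absolute sum at most $(1+\sqrt2)^s\le e^s$. Moreover, $\sum_ja_j\sin\theta_j=1$, while $|\sum_ja_j\sin^\ell\theta_j|\le\sqrt{\lambda_\ell}\le\ell\sqrt{L/k}$ for odd $\ell\ge3$. Hence, for odd $s\le L/3$,
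$$\Big|\sum_ja_j\sin s\theta_j-s\Big|\le se^s\sqrt{L/k}\le\frac s2 .$$
Each odd $s$ between $3$ and $L/3$ thus contributes at least $1/\pi$ to (12). $\square$

**Theorem 3.4** *There are absolute constants $c,C,k_0$ such that, for all $k\ge k_0$ and $2\le m<\infty$,*
$$\frac ck\Big(\log\log k+\frac{\log k}m\Big)\le\rho_m(k)-\gamma_m\le r_m(k)-\gamma_m\le\frac Ck\Big(\log\log k+\frac{\log k}m\Big).$$

**Proof.** The middle inequality is (10). For $m=2$, the lower bound is Lemma 3.3. For $m\ge3$, we apply two $L^2$ contractions to the error in (3).

First, let $s_m=(m/\pi)\sin(\pi/m)=\sqrt{\gamma_m/\gamma_\infty}$. Then
$$\frac1{2\pi}\int_0^{2\pi}e^{-\mathbf i\theta}\sigma_m(e^{\mathbf i\theta}\xi)\,d\theta=s_m\sigma_\infty(\xi).$$
The same averaging, over common rotations of the normal vector, fixes $\xi_0$. By (5),
$$G_m\ge s_m^2G_\infty\ge c(\log L)/k.$$

Second, take the real part of the odd part of the error. The function $\frac12(\sigma_m(\xi)-\sigma_m(-\xi))$ is an odd step function with jumps on at most $m$ lines through the origin. It is a linear combination of the signs of real linear forms defining these lines. Indeed, subtracting suitable multiples of those signs removes all jumps and leaves an odd constant. Consequently,
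$$G_m\ge\frac{\gamma_m}2\,\mathsf E(X-g_0)^2,$$
where $g_0=\sqrt2\operatorname{Re}\xi_0$ and $X=\sum_i\mu_i\operatorname{sign}g_i$ has at most $mk$ terms. Here the $g_i$ are real standard variables, jointly normal with $g_0$. Put $u=\|\sum_i\mu_ig_i\|$ and $\rho=\rho_2(mk)\le1$. Then
$$\mathsf E(X-g_0)^2\ge\rho u^2-2\sqrt{\gamma_2}\,u+1\ge1-\gamma_2/\rho\ge\rho-\gamma_2 .$$
By Lemma 3.3, $G_m\ge cL/(mk)$. The two estimates give the lower bound.

For the upper bound, use (6) with $B=2$ and $h=1/2$. A block with $t_b=t$ consists of $\xi^\pm=\pm tg+\sqrt{1-t^2}\,g_b$, and
$$V_b(\sigma_m)=\frac{\mathsf E|\sigma_m(\xi^+)-\sigma_m(\xi^-)|^2}{4t^2}.$$
If $m=2$, the two signs differ with probability $\frac2\pi\arcsin t\le t$, so $V_b\le1/t$.

If $m\ge3$, condition on the angle $\chi\in[0,\pi]$ between $\xi^+$ and $\xi^-$. Their common rotation is uniform. When $\chi\le2\pi/m$, the rounded values differ with probability $m\chi/(2\pi)$, and then by at most $2\pi/m$. Otherwise they differ by at most $2\chi$. Thus
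$$4t^2V_b\le\frac{2\pi}m\mathsf E\chi+4\,\mathsf E\chi^2.$$
We have $\chi\le\pi\min\{1,2t|g/g_b|\}$ and $\operatorname{Prob}\{|g/g_b|>y\}=1/(1+y^2)$. Hence $\mathsf E\chi\le Ct$ and $\mathsf E\chi^2\le Ct^2\log(1/t)$.

Since $t\ge1/(4N)$, in all cases $V_b\le C(L/m+\log L)$. Now apply (8), Lemma 2.3 and Proposition 3.2. $\square$

### 3.2 Continuous Quadratic Optimization

Combining Theorem 2.5, (9), (10) and Proposition 3.2 gives the ratio of the relaxation.

**Theorem 3.5** *For unit-modulus variables and objectives of factor width at most $k$, the worst-case ratio of (SDP) is*
$$r_\infty(k)=\frac\pi4+\frac{3\log\log k}{2k}+O\Big(\frac{\log\log\log k}{k}\Big)\qquad(k\to\infty).$$
*Rounding a normal vector to its phases attains this ratio in expectation, up to the stated error term.*

We finish by bounding all polynomial-time algorithms. A unique game is a bipartite graph with a permutation $\pi_{uv}$ of $\{1,\dots,D\}$ on each edge. A labeling $\ell$ satisfies the edge $uv$ if $\ell(v)=\pi_{uv}(\ell(u))$. The Unique Games Conjecture [12] states that for each $\delta>0$ there is a $D$ for which it is NP-hard to distinguish two cases: some labeling satisfies a fraction $1-\delta$ of the edges, or none satisfies more than a fraction $\delta$. A proof has been announced in [17].

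Our reduction follows the pattern of [13], and treats linear coefficients as in [14]. The new ingredient is a version of (6) on the unit circle.

**Theorem 3.6** *Assume the Unique Games Conjecture. There is an absolute constant $C$ such that, for every sufficiently large fixed $k$, it is NP-hard to approximate $(\mathrm P_\infty)$ at factor width at most $k$ within the ratio*
$$\frac\pi4+\frac{4\log\log k+C\log\log\log k}{k}.$$

**Proof.** Use Lemma 2.3 with $B=2$ and $h=(\log L)^{-1/2}$. Index the coefficients $a_j=\pm\beta_b/(2t_b)$ by $j=(b,\pm)$, and write $\sigma=\sigma_\infty$.

*The test distribution.* Choose $x_0$ uniformly on the circle and, independently, each $\psi_b$ uniformly on $[-\pi,\pi]$. Define
$$x_{b,\pm}=x_0\exp(\mathbf i\theta_b^\pm),\qquad\text{where}\quad\theta_b^\pm\pm2t_b\sin\theta_b^\pm=\psi_b .$$
The angle $\theta_b^\pm$ has density $(1\pm2t_b\cos\theta)/(2\pi)$. Hence $\mathsf E[x_{b,\pm}^r\mid x_0]$ equals $\pm t_bx_0^r$ for $|r|=1$ and vanishes for $|r|\ge2$. Also, $\mathsf E\sin^2\theta_b^\pm=1/2$, so
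$$\mathsf E|x_{b,+}-x_{b,-}|^2\le4t_b^2\,\mathsf E(\sin\theta_b^++\sin\theta_b^-)^2\le8t_b^2 . \tag{13}$$

Put $Z_{jl}=\mathsf E\,x_j\bar x_l$, $\lambda=\sum a_ja_lZ_{jl}$ and $\Gamma=\sum a_ja_lF(Z_{jl})$. Since $\mathsf E[\sum a_jx_j\mid x_0]=x_0$, we have $\lambda\ge1$. A normal vector with covariance $Z$ has entries $\pm t_bg$ plus noise that is independent of $g$ and independent between blocks. The proof of (7) therefore gives
$$\Gamma\le\frac\pi4+\frac9{k^2}+\sum_b\beta_b^2\,\frac{1-\operatorname{Re}F(z_b)}{2t_b^2},\qquad z_b=\mathsf E\,x_{b,+}\bar x_{b,-}.$$
By (13), $1-\operatorname{Re}z_b\le4t_b^2$. For $|z|\le1$ we have $1-|z|^{2p}\operatorname{Re}z\le\min\{2,(2p+1)(1-\operatorname{Re}z)\}$. Summing with (2) gives $1-\operatorname{Re}F(z_b)\le4t_b^2\log(1/t_b)+Ct_b^2$. Since $\sum_b\beta_b^2\le(2/k)(1+O(1/\log L))$,
$$\Gamma\le\frac\pi4+\frac{4\log L+O(\log\log L)}k. \tag{14}$$

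*The associated form.* Let the vectors $x^j\in S_\infty^D$ consist of $D$ independent samples of this distribution. Now put $\mathcal B(f)=\mathsf E|\sum_ja_jf(x^j)|^2$. Each sample is invariant under a common rotation, so the characters $x^\kappa$, $\kappa\in\mathbf Z^D$, diagonalize $\mathcal B$. An equivariant function involves only characters with $\sum_i\kappa_i=1$.

The coordinate functions have eigenvalue $\lambda$. For any other such character, the conditional mean given the samples of $x_0$ vanishes unless $\kappa\in\{0,\pm1\}^D$. In that case $\kappa$ has $2p+1\ge3$ nonzero entries, and the mean has modulus $|\sum_b\beta_bt_b^{2p}|\le3/k$. The conditional variance is at most $\sum_b\beta_b^2/t_b^2$. Thus, writing $f_1$ for the linear part of an equivariant $f$,
$$\mathcal B(f)=\lambda\|f_1\|^2+\mathcal R(f),\qquad0\le\mathcal R(f)\le\Lambda\|f\|^2 .$$
Likewise $\sum_ja_j^2\le\Lambda$.

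*The reduction.* For each right vertex $v$ of a unique game, define $f_v(y)=y_1z_{v,[\bar y_1y]}$. Here $[\cdot]$ denotes the cell in a fixed finite partition of $S_\infty^D$ into sets of diameter at most $\delta$, and the $z_{v,\cdot}\in S_\infty$ are the decision variables. Each $f_v$ is equivariant. Put $f_{uv}(x)=f_v(y)$, where $y_{\pi_{uv}(i)}=x_i$.

Choose a left vertex $u$ with probability proportional to its degree, and choose independent uniform neighbors $v_j$. The objective is
$$\mathsf E\Big|\sum_ja_jf_{uv_j}(x^j)\Big|^2 .$$
It has factor width at most $k$. Up to naming the variables, each choice of vertices contributes one of finitely many forms determined by $k$, $\delta$ and $D$. We may round the coefficients of their sparse linear forms to rationals once and for all, changing all values by at most $\delta$. The reduction then takes polynomial time.

If a labeling satisfies a fraction $1-\delta$ of the edges, choose each $f_v$ within $\delta$ of the coordinate $y_{\ell(v)}$. With probability at least $1-k\delta$, all sampled edges are satisfied. The optimum is therefore at least $\lambda-o(1)$ as $\delta\to0$.

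*Soundness.* Suppose that no labeling satisfies more than a fraction $\delta$ of the edges. Fix any feasible point, and put $g_u=\mathsf E_vf_{uv}$. Conditioned on $u$, the objective equals
$$J_u=\mathcal B(g_u)+\Big(\sum_ja_j^2\Big)(1-\|g_u\|^2).$$

Call $u$ *exceptional* if some linear coefficient of $g_u$ exceeds $\eta$ in modulus, and label such a $u$ by that coordinate. For at least a fraction $\eta/2$ of its neighbors $v$, the matching coefficient of $f_v$ has modulus at least $\eta/2$. Each $f_v$ has at most $4/\eta^2$ such coefficients. Labeling $v$ by a random one shows that $u$ is exceptional with probability at most $8\delta/\eta^3$. For these vertices we use $J_u\le(\sum|a_j|)^2$.

For any other $u$, write the linear part of $g_u$ as $\alpha\xi$, with $\alpha\ge0$ and $\|\xi\|=1$. Then $J_u\le\lambda\alpha^2+\Lambda$. If $J_u\le\lambda\pi/4$, then $J_u\le\Gamma$ by (1). Otherwise $\alpha^2\ge\pi/4-\Lambda$, and all coefficients of $\xi$ have modulus at most $2\eta$.

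In that case, by the central limit theorem, the law of $(\xi(x^j))_j$ tends to the circular normal law with covariance $Z$ as $\eta\to0$, uniformly in $D$ and $\xi$. With $o(1)$ referring to this limit, and for fixed $y>0$,
$$\mathsf E|\xi|=\frac{\sqrt\pi}2+o(1),\qquad\operatorname{Prob}\{|\xi|\le y\}\le y+o(1),\qquad\mathcal B(\sigma\circ\xi)=\Gamma+o(1).$$
Thus $0\le\Delta=\mathsf E|\xi|-\alpha\le2\Lambda+o(1)$, and Lemma 3.1 gives $\|g_u-\sigma\circ\xi\|\le4\Lambda^{1/6}+o(1)$. As in Proposition 3.2,
$$\mathcal R(g_u)\le\mathcal R(\sigma\circ\xi)+O(\Lambda^{7/6})+o(1).$$
The linear part of $\sigma\circ\xi$ has norm at least $\mathsf E|\xi|\ge\alpha$. Also, $1-\|g_u\|^2\le2\|g_u-\sigma\circ\xi\|$. Therefore
$$J_u\le\mathcal B(\sigma\circ\xi)+O(\Lambda^{7/6})+o(1)=\Gamma+O(\Lambda^{7/6})+o(1).$$

With $k$ fixed, choose first $\eta$ and then $\delta$ sufficiently small. It is then NP-hard to distinguish an optimum of at least $1-k^{-2}$ from an optimum of at most $\Gamma+O(\Lambda^{7/6})$. The theorem follows from (14). $\square$

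Under the Unique Games Conjecture, the approximation threshold for unit-modulus variables is thus $\pi/4+\Theta((\log\log k)/k)$. Theorem 3.5 fixes the coefficient at $3/2$ for the basic relaxation. Whether a stronger relaxation achieves a coefficient in $(3/2,4]$ remains open.
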